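# Coherence of Hermite Polynomial Chaos Expansions: A Short Proof and the Sharp Growth Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for a sparse Polynomial Chaos (PC) expansion depend on the *coherence* of the sampled basis. For Hermite polynomials of total order $p$ under Gaussian sampling, Hampton and Doostan bounded this parameter by $C_p\eta_p^p$ through a detailed asymptotic analysis. We derive an explicit bound of this type in a few lines, by applying Parseval's identity to the Hermite generating function. Under weaker hypotheses than theirs, it gives $C_p=1$ and $\eta_p\to e^2$. The original statement has $\eta_p\to e^2/2$. A matching lower bound shows that this value is incorrect and that $e^2$ is optimal. The same generating function yields their bound for uniform sampling on a ball.

## 1. Introduction

Uncertainty quantification asks how the output $u(\Xi)$ of a model depends on a random input $\Xi\in\mathbb R^d$. A PC expansion describes this dependence through orthonormal polynomials,
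$$u(\Xi)\approx\sum_k c_k\psi_k(\Xi),$$
where the sum has $P$ terms. If few coefficients matter, they may be estimated from $N<P$ model evaluations by solving
$$\arg\min_c\|c\|_1\quad\text{subject to}\quad\|W\mathbf u-W\Psi c\|_2\le\delta .$$
Here $\mathbf u_i=u(\xi^{(i)})$, $\Psi_{ik}=\psi_k(\xi^{(i)})$, and $W$ is a diagonal weight matrix. In the theory of Candès and Plan [3], the sample size sufficient for an $s$-sparse vector is proportional to $\mu s\log P$, with $\mu$ the coherence.

Hermite polynomials are unbounded, so their coherence is defined on a truncated domain, and estimating it is the main analytic task of Hampton and Doostan [1]. Their principal result, [1, Theorem 4.1], asserts that if $d=o(p)$ and $N$ is at most polynomial in $P$, then Gaussian sampling satisfies
$$\mu(\Xi)\le C_p\,\eta_p^{\,p},\tag{1}$$
with $C_p\to1$ and $\eta_p\to e^2/2\approx3.69$. A companion result, [1, Theorem 4.3], treats uniform sampling on a ball.

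### 1.1. Contributions of This Work

First, we give a short proof of (1). The argument in [1] divides the line into three regions, imports the estimates of Askey and Wainger [4] along with an asymptotic formula beyond the turning point, and needs an appendix on the monotonicity of an implicitly defined exponent. We replace all of this by one inequality, Lemma 5.1, valid for every order, dimension and point. The only inputs are the generating function, Parseval's identity, Stirling's upper bound and Markov's inequality.

Second, we correct the constant. **The limit $e^2/2$ stated in [1] is false.** We prove (1) with $\eta_p\to e^2\approx7.39$ and show that no smaller limit is possible. Appendix A locates the error.

Third, we obtain the companion result from the same identity. For completeness we also record the one-line argument for coherence-optimal sampling, [1, Theorem 4.5]. That argument is not new: see [5] for the discrete case and [6] for the same sampling measure with general dictionaries. The Legendre theorems of [1] already have short proofs and are not revisited.

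The Hermite theorems are repeated, with the same constant, in [2], which refers to [1] for the proofs. We know of no other proof and no earlier correction. Related localization results include the tail estimates for Hermite functions in [7] and the potential-theoretic approach to sampling in [8]. Our ingredients are classical. The generating function is essentially Bargmann's kernel [9], and estimating its $n$th coefficient on a circle of radius $\sqrt n$ is a standard device. Our use of Parseval's identity expresses a familiar fact of quantum optics: a coherent state with random phase is a Poisson mixture of number states [10, 11]. The contribution here is their application to the coherence.

Sections 2 and 3 fix the setting, Section 4 states the theorems, and Section 5 proves them.

## 2. Problem Statement and Solution Approach

Let $d,p,N\ge1$ be integers, and let $\Xi$ have the density $f(\xi)=(2\pi)^{-d/2}e^{-|\xi|^2/2}$. Write $\psi_n=\mathrm{He}_n/\sqrt{n!}$ for the orthonormal probabilists' Hermite polynomials. The basis consists of the $P=\binom{p+d}{d}$ products
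$$\psi_k(\xi)=\prod_{j=1}^d\psi_{k_j}(\xi_j),\qquad k\in\mathbb N_0^d,\quad\|k\|_1\le p .$$

We study these through the generating function
$$F(z,\xi):=\exp\Big(\sum_{j=1}^d\big(z_j\xi_j-z_j^2/2\big)\Big)=\sum_{m\in\mathbb N_0^d}\psi_m(\xi)\frac{z^m}{\sqrt{m!}},\qquad z\in\mathbb C^d.\tag{2}$$
For $z=a+ib$ we have $|F(z,\xi)|^2=\exp(2a\cdot\xi-|a|^2+|b|^2)$. Completing the square gives
$$|F(z,\xi)|^2f(\xi)=e^{|z|^2}f(\xi-2\operatorname{Re}z).\tag{3}$$
This identity reduces our estimates to statements about shifted Gaussians.

**Notation:** $|\cdot|$ is the Euclidean norm, $m!=\prod_jm_j!$, $z^m=\prod_jz_j^{m_j}$, and $0^0=1$. In asymptotic statements $p\to\infty$, and $d$ and $N$ may depend on $p$.

## 3. Definitions and Background

### 3.1. Sampling Definitions

The envelope of the basis is $B(\xi):=\max_{\|k\|_1\le p}|\psi_k(\xi)|$. A *sampling scheme* on a measurable set $\mathcal S$ draws $Y$ from a density $f_Y$ that is positive on $\mathcal S$ and zero elsewhere. It multiplies each basis function by the weight $w=\sqrt{f/f_Y}$, so that
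$$\mathbb E[w^2(Y)\psi_k(Y)\psi_m(Y)]=\int_{\mathcal S}\psi_k\psi_mf .$$

### 3.2. Coherence Definition

We call a measurable set $\mathcal S$ *admissible* if it meets the truncation conditions of [1, (13)]:
$$\mathbb P(\Xi\notin\mathcal S)<\frac1{NP},\qquad\sum_{\|k\|_1\le p}\int_{\mathcal S^c}\psi_k^2f\le\frac1{20\sqrt P}.\tag{4}$$
The coherence of Gaussian sampling is
$$\mu(\Xi):=\inf_{\mathcal S\text{ admissible}}\ \sup_{\xi\in\mathcal S}B^2(\xi).$$
For a scheme on a prescribed set $\mathcal S$ we put
$$\mu(Y):=\sup_{\xi\in\mathcal S}w^2(\xi)B^2(\xi).$$
This is the quantity estimated in the proofs of [1, Theorems 4.3 and 4.5]. Truncating further could only decrease it.

## 4. Sampling Methods

### 4.1. Standard Sampling

Standard sampling draws from $f$ and uses no weights. Set
$$L:=2d+\log(20NP^2),\qquad R:=2\sqrt p+2\sqrt L .$$

**Theorem 4.1.** *For all $d,p,N\ge1$, the ball $\{|\xi|\le R\}$ is admissible, and*
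$$\mu(\Xi)\le e^d\sqrt P\,\exp\!\big(2(\sqrt p+\sqrt L)^2\big).\tag{5}$$
*If $d=o(p)$ and $\log N=o(p)$, then $L=o(p)$, and (1) holds with $C_p=1$ and $\eta_p\to e^2$. This applies in particular when $d=o(p)$ and $N=O(P^\alpha)$ for a fixed $\alpha>0$.*

No admissible set, whatever its shape, gives a better rate.

**Theorem 4.2.** *For all $d,N\ge1$ and $p\ge4$,*
$$\mu(\Xi)\ge\frac{\exp\!\big(2(\sqrt p-2)^2\big)}{7(p+1)}.\tag{6}$$
*Hence $\mu(\Xi)^{1/p}\to e^2$ when $d=o(p)$ and $\log N=o(p)$. Moreover, (1) cannot hold with $C_p$ bounded and $\limsup\eta_p<e^2$.*

### 4.2. Asymptotic Sampling

Asymptotic sampling draws uniformly from a ball, with a weight proportional to $e^{-|\xi|^2/4}$. To match the notation of [1], write
$$R=\sqrt2\sqrt{(2+\epsilon_p)p+1},\qquad\text{that is,}\qquad\epsilon_p=4\sqrt{L/p}+(2L-1)/p .$$
By Theorem 4.1 the ball of this radius is admissible, and $\epsilon_p\to0$ when $d=o(p)$ and $\log N=o(p)$.

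**Theorem 4.3.** *Let $Y$ be uniform on $\{|\xi|\le r\}$. For all $d,p\ge1$ and $r>0$,*
$$\mu(Y)\le10^d\,\frac{(r^2/2)^{d/2}}{\Gamma(d/2+1)}.\tag{7}$$
*In particular, for $r=R$, fixed $d$ and $\log N=o(p)$,*
$$\mu(Y)=O\big((2p)^{d/2}/\Gamma(d/2+1)\big).$$

**Remark.** The implied constant depends on $d$. It does so in the proof in [1] as well, which multiplies $d$ univariate bounds and absorbs the factor $(1+\epsilon_p/2+1/(2p))^{d/2}$. The number $10$ keeps our proof self-contained. Quoting Indritz's inequality [12], that $\psi_n^2(x)\le e^{x^2/2}$ for all $n\ge0$ and real $x$, replaces it by $1$. Then (7) is an equality, attained at $k=0$ and $\xi=0$, and gives the exact coherence for every dimension and radius.

### 4.3. Coherence-optimal Sampling

The last statement holds for any density $f$ and any finite orthonormal system with $B>0$, including the Hermite and Legendre bases.

**Theorem 4.4.** *Let $f>0$ on $\mathcal S$. Every sampling scheme on $\mathcal S$ has $\mu(Y)\ge\int_{\mathcal S}B^2f$. Equality holds when $f_Y$ is proportional to $B^2f$, in which case $w$ is proportional to $1/B$.*

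## 5. Proofs

The proof of the main theorem occupies Sections 5.1 and 5.2 and uses nothing that follows them.

### 5.1. Key Hermite Lemma

**Lemma 5.1.** *Let $A=e^d\sqrt P$. For each $k$ with $\|k\|_1\le p$ there is a random vector $T$ with $|T|\le2\sqrt p$ such that*
$$\psi_k^2(\xi)f(\xi)\le A\,\mathbb Ef(\xi-T)\qquad\text{for all }\xi\in\mathbb R^d.\tag{8}$$

*Proof.* Let $z_j=\sqrt{k_j}\,e^{i\theta_j}$, with the $\theta_j$ independent and uniform on $[0,2\pi]$, and put $T=2\operatorname{Re}z$. Then $|z|^2=\|k\|_1$, so $|T|\le2\sqrt p$. Apply Parseval's identity to (2) and keep the single term $m=k$:
$$\mathbb E|F(z,\xi)|^2=\sum_m\psi_m^2(\xi)\frac{k^m}{m!}\ge\psi_k^2(\xi)\frac{k^k}{k!}.$$
Multiplying by $f(\xi)$ and using (3) gives
$$\psi_k^2(\xi)f(\xi)\le\Big(\prod_{j=1}^d\frac{k_j!\,e^{k_j}}{k_j^{k_j}}\Big)\,\mathbb Ef(\xi-T).$$
By Stirling's bound $n!\le e\sqrt n\,(n/e)^n$ for $n\ge1$, the $j$th factor is at most $e\sqrt{k_j+1}$. This also holds when $k_j=0$. Finally, $\prod_j(k_j+1)\le P$, since this product counts the multi-indices $m\le k$, all of which have total order at most $p$. ∎

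### 5.2. Proof of Theorem 4.1

Take $\Xi$ independent of $T$ and integrate (8) over $|\xi|>R$. Markov's inequality, with $\mathbb Ee^{|\Xi|^2/4}=2^{d/2}$, gives
$$\int_{|\xi|>R}\psi_k^2f\le A\,\mathbb P(|\Xi+T|>R)\le A\,\mathbb P(|\Xi|>2\sqrt L)\le A\,2^{d/2}e^{-L}<\frac1{20NP^{3/2}}.$$
The case $k=0$ gives the first condition in (4), and summing over $k$ gives the second. Thus the ball is admissible.

Since $f\le(2\pi)^{-d/2}$ everywhere, (8) also gives $\psi_k^2(\xi)\le Ae^{|\xi|^2/2}$. Hence $\mu(\Xi)\le Ae^{R^2/2}$, which is (5).

If $d=o(p)$, the bound $\binom{p+d}{d}\le(e(p+d)/d)^d$ shows that
$$\frac{\log P}{p}\le\frac dp\Big(1+\log\Big(1+\frac pd\Big)\Big)\to0 .$$
So $N=O(P^\alpha)$ implies $\log N=o(p)$, which in turn implies $L=o(p)$. Let $\eta_p$ be the $p$th root of the right side of (5). Then $\mu(\Xi)\le\eta_p^p$ and $\eta_p\to e^2$. ∎

### 5.3. Proof of Theorem 4.2

We construct a polynomial of order at most $p$ with substantial mass beyond $\xi_1=2\sqrt p-4$. Norms below are those of $L^2(f)$.

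Let $a=\sqrt p-2$. By (2),
$$G(\xi):=e^{a\xi_1-a^2}=\sum_{n\ge0}b_n\psi_n(\xi_1),\qquad b_n=e^{-a^2/2}\frac{a^n}{\sqrt{n!}}.$$
The numbers $b_n^2$ form the Poisson distribution with mean and variance $a^2$, so the series also converges in $L^2(f)$. Let $g$ be the sum of its terms with $n\le p$. Chebyshev's inequality gives
$$\|G-g\|^2=\sum_{n>p}b_n^2\le\frac{a^2}{(p-a^2)^2}=\frac{a^2}{(4a+4)^2}\le\frac1{16}.$$

Let $H=\{\xi_1>2a\}$. By (3), $G^2f$ is the standard Gaussian density shifted by $2a$ in the first coordinate. Hence $\|G\mathbf 1_H\|^2=1/2$, and
$$\int_Hg^2f\ge\Big(\frac1{\sqrt2}-\frac14\Big)^2>\frac15 .$$

Now let $\mathcal S$ be admissible and put $M=\sup_{\mathcal S}B^2$. The Cauchy–Schwarz inequality gives $g^2(\xi)\le\sum_{n\le p}\psi_n^2(\xi_1)$, and each $\psi_n(\xi_1)$ here belongs to the basis. Therefore $g^2\le(p+1)M$ on $\mathcal S$, while $\int_{\mathcal S^c}g^2f\le1/20$ by (4). With the Gaussian tail bound $\mathbb P(\Xi\in H)\le e^{-2a^2}$, we obtain
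$$\frac15<\int_Hg^2f\le(p+1)Me^{-2a^2}+\frac1{20}.$$
As $3/20>1/7$, this proves (6). The remaining assertions follow by taking $p$th roots in (5) and (6). ∎

### 5.4. Proof of Theorem 4.3

The ball has volume $\pi^{d/2}r^d/\Gamma(d/2+1)$, so
$$w^2(\xi)=\frac{(r^2/2)^{d/2}}{\Gamma(d/2+1)}\,e^{-|\xi|^2/2}.$$
It therefore suffices to prove the univariate bound $\psi_n^2(x)e^{-x^2/2}\le10$, a form of Cramér's inequality. The case $n=0$ is clear.

For $n\ge1$, let $z$ be uniform on the circle $|z|=\sqrt n$ and put $t=\operatorname{Re}z$. Cauchy's formula applied to (2) gives $|\psi_n(x)|\,n^{n/2}/\sqrt{n!}\le\mathbb E|F(z,x)|$. By (3) and Stirling's bound,
$$|\psi_n(x)|e^{-x^2/4}\le\sqrt e\,n^{1/4}\,\mathbb Ee^{-(x/2-t)^2}.$$
The density of $t$ is $\pi^{-1}(n-t^2)^{-1/2}$, which is at most $\pi^{-1}n^{-1/4}(\sqrt n-|t|)^{-1/2}$. Thus
$$|\psi_n(x)|e^{-x^2/4}\le\frac{\sqrt e}{\pi}\int_{-\sqrt n}^{\sqrt n}\frac{e^{-(x/2-t)^2}}{\sqrt{\sqrt n-|t|}}\,dt\le\frac{\sqrt e}{\pi}\,(4+\sqrt\pi)<\sqrt{10}.$$
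In the integral, the points within distance $1$ of an endpoint contribute at most $2\int_0^1s^{-1/2}ds=4$. The others contribute at most $\int_{\mathbb R}e^{-s^2}ds=\sqrt\pi$.

This proves (7). The last assertion follows from $R^2/2=(2+o(1))p$. ∎

### 5.5. Proof of Theorem 4.4

Since $w^2f_Y=f$ on $\mathcal S$,
$$\int_{\mathcal S}B^2f=\mathbb E[w^2(Y)B^2(Y)]\le\sup_{\mathcal S}w^2B^2=\mu(Y).$$
If $f_Y$ is proportional to $B^2f$, then $w^2B^2$ is constant and equality holds. ∎

## 6. Conclusions

Each density $\psi_k^2f$ is at most $e^d\sqrt P$ times a mixture of standard Gaussians centered in the ball of radius $2\sqrt p$. This one fact controls both the mass lost by truncation and the size of the basis on the retained set. It yields the exponential coherence bound of [1] with explicit constants and with the optimal base $e^2$. The corrected base reinforces the practical conclusion of [1]: in fixed dimension, Gaussian sampling has coherence exponential in the order, while uniform sampling on a ball has polynomial coherence.

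## Appendix A: The Constant in the Original Statement

This appendix is not used in the proofs. In [1], the physicists' Hermite polynomial of order $n$ is approximated beyond its turning point by $\exp(\eta_n(x)x^2)$. With $\sigma=\sqrt{x^2-2n}$, the exponent is
$$\eta_n(x)=\frac12-\frac{\sigma}{2x}+\frac{2n\log(\sigma+x)-\log(2^nn!)-n+\log\big(\tfrac12(1+x/\sigma)\big)}{2x^2}.$$
Take $x^2=(2+\epsilon)n+1$ with $\epsilon>0$ fixed. Stirling's formula gives
$$\lim_{n\to\infty}\eta_n(x)=\frac12-\frac{\log2}{2(2+\epsilon)}+\frac{\log(\sqrt\epsilon+\sqrt{2+\epsilon})}{2+\epsilon}-\frac12\sqrt{\frac{\epsilon}{2+\epsilon}}.$$
Part 1 of [1, Lemma 6.1] has only the first two terms. As $\epsilon\to0$, the full expression tends to $\ell=1/2$, whereas those two terms tend to $\ell=1/2-(\log2)/4$. The limiting base in (1) is $e^{4\ell}$, so the omission changes $e^2$ into $e^2/2$.
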